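# Superquadratic Smoothness and the False Convergence of Newton-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varner and Patel observed that the inverse Gaussian likelihood is superquadratically Lipschitz smooth: its Hessian outgrows the square of its gradient. We ask whether this property can make a method that enforces descent converge to the wrong point. We study convex objectives whose gradient blows up at the boundary of the parameter space and whose Hessian is bounded by a power $\rho$ of the gradient. Armijo's gradient method always finds the minimizer. Newton's method with the same line search does so on the whole class exactly when $\rho\le2$. For models with a positively curved boundary, the threshold is $\rho=3$, the inverse Gaussian exponent. On the strongly convex normal inverse Gaussian likelihood, Newton's method is globally convergent if the sample mean has norm below $\sqrt2$. Above $\sqrt2$ it fails on an open set, and the fraction of initial points that fail tends to one as the mean grows. Cubic regularization can also fail. On one fixed likelihood, both second-order methods can need a number of evaluations per iterate that exceeds any prescribed sequence.

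## 1. Introduction

Objectives in data science often lack a globally Lipschitz gradient. Varner and Patel [14] classify four such objectives by the ratio $\|\ddot F\|/\|\dot F\|^2$ at points where the gradient is large. They find it bounded in three cases and unbounded for inverse Gaussian regression, which they call superquadratically Lipschitz smooth. They then construct nonconvex functions on $\mathbb R$ on which objective-free methods diverge, and others on which descent methods become expensive. Descent methods thus appear costly but reliable.

Those constructions do not use the distinction between quadratic and superquadratic smoothness. Yet three of the four examples are defined only on a half-line, and there the distinction is visible: the two quadratic objectives tend to infinity at the endpoint, while the inverse Gaussian objective stays finite. In the last case, decreasing the objective does not by itself keep the iterates away from the boundary. We therefore ask: *how superquadratic must a convex likelihood be before descent methods converge to the wrong point?*

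For gradient descent, convergence on convex superquadratic problems is known when the step size is computed from a known bound on the Hessian in terms of the gradient [6, 13]. For Newton's method with line search, Mascarenhas [7] and Jarre and Toint [5] constructed runs that converge to nonstationary points (see also [3]). Their objectives are smooth at the limit and the Hessian degenerates there, which strong convexity excludes. Thompson [12] made quasi-Newton methods converge to a point with infinite gradient. The closest precedent for our mechanism is Muramatsu's semidefinite program [8], on which affine scaling converges to a nonoptimal boundary point. To our knowledge, false convergence of Newton's method has not been shown for a strongly convex likelihood, nor tied to a smoothness exponent.

Table 1 summarizes our answer. For the last four rows, failure occurs from an open set of initial points.

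**Table 1.** Global convergence of Newton's method with Armijo backtracking. The models are defined in Section 2. Armijo's gradient method converges in every row (Proposition 3.3).

| Problem | Exponent $\rho$ | Converges | Details |
|---|---|---|---|
| Any steep objective | $\le2$ | Yes | §3.2 |
| Inverse Gaussian or Tweedie regression | any $\rho>2$ | Yes | §3.4 |
| Normal tempered stable | $2<\rho<3$ | Yes | §4.2 |
| Normal inverse Gaussian, $\Vert y\Vert<\sqrt2$ | $3$ | Yes | §4.2 |
| Normal inverse Gaussian, $\Vert y\Vert>\sqrt2$ | $3$ | No | §4.2, §4.3 |
| Normal tempered stable | $>3$ | No | §4.2, §4.3 |
| Free energy of a qubit | none finite | No | §4.2 |
| An explicit planar objective | any $\rho>2$ | No | §4.4 |

We also treat cubic regularization (§4.5) and evaluation explosion (Section 5). The explosion examples in [14] give $2^j$ evaluations up to a horizon $J$, using a different objective for each $J$. Ours give any growth rate at every iteration on one strongly convex objective, whose domain is an open ball.

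## 2. Steep Optimization Problems in Data Science

We minimize $F$ over a nonempty open convex set $\Omega\subset\mathbb R^n$ and put $F=+\infty$ outside $\Omega$. As in [14], $\dot F$ and $\ddot F$ denote the gradient and Hessian. Norms are Euclidean.

### 2.1. Steepness and Smoothness

**Definition 2.1.** $F$ is a *steep objective* if $F\in C^3(\Omega)$, $\ddot F\succ0$, $F$ has a minimizer $\theta^*\in\Omega$, and $\|\dot F(\theta)\|\to\infty$ whenever $\theta$ tends to a point of $\partial\Omega$.

By strict convexity, the sublevel sets of such an objective are bounded, and $F(\theta_k)\to F(\theta^*)$ implies $\theta_k\to\theta^*$. If $\Omega$ is bounded, the existence of $\theta^*$ follows from the other conditions. Indeed, the closure of $F$ attains its minimum, and an essentially smooth closed convex function has no subgradient on the boundary of its domain [10, Theorem 26.1].

**Definition 2.2.** $F$ has *exponent* $\rho$ if $\|\ddot F\|\le C(1+\|\dot F\|^\rho)$ on $\Omega$ for some $C$.

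For $a\in(0,1)$, the singularity $-\eta^a$ at $\eta=0$ has exponent
$$\rho(a)=\frac{2-a}{1-a}\in(2,\infty).$$

### 2.2. Inverse Gaussian and Tweedie Regression

Let $X$ be a design matrix of full column rank such that $\Omega=\{\theta:X\theta>0\}$ is nonempty, and let the responses $y_i$ be positive. Up to scaling and an additive constant, Tweedie regression with variance power $\rho(a)$ and canonical link minimizes
$$F(\theta)=\sum_i\left(y_i\eta_i-\eta_i^a/a\right),\qquad \eta=X\theta.\tag{2.1}$$
The case $a=1/2$ is inverse Gaussian regression. Pairing $\dot F$ with a fixed point of $\Omega$ shows that $\max_i\eta_i^{a-1}\le C(1+\|\dot F\|)$. Since $F$ is also coercive, it is a steep objective with exponent $\rho(a)$.

### 2.3. Models with a Curved Boundary

**Definition 2.3.** Let $n\ge2$. A *curved model* is an objective $F=f+\varphi\circ q$ with the following properties.

1. $q\in C^3(\mathbb R^n)$, $P:=-\ddot q\succ0$, and $\Omega=\{q>0\}$ is nonempty and bounded.
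2. $f\in C^3(\mathbb R^n)$ is convex.
3. $\varphi$ is $C^3$ on $(0,\max q]$, with $A:=-\varphi'>0$ and $B:=\varphi''>0$. As $\eta\downarrow0$,
$$A\to\infty,\qquad B/A^2\to\infty,\qquad \sqrt\eta\,B/A^2\to\kappa\in[0,\infty].$$

Write $N=\dot q$, which is nonzero on $\partial\Omega$, and evaluate $A$ and $B$ at $q(\theta)$. Then
$$\dot F=\dot f-AN,\qquad \ddot F=\ddot f+AP+BNN^\top.\tag{2.2}$$
So $F$ is steep and strongly convex. Near the boundary, the ratio $\|\ddot F\|/\|\dot F\|^2$ of [14] is asymptotic to $B/A^2$, and $\kappa$ compares this ratio with $q^{-1/2}$.

For $z\in\partial\Omega$, define
$$\sigma(z)=\min_{\nu\in\mathbb R}\ (\dot f-\nu N)^\top P^{-1}(\dot f-\nu N),\qquad \Lambda=\kappa^2\max_{\partial\Omega}\sigma.$$
The function $\sigma$ is continuous and vanishes exactly where $\dot f$ is normal to the boundary. We leave $\Lambda$ undefined if $\kappa=\infty$ and $\sigma\equiv0$.

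*Normal tempered stable family* [2]. Let $Z$ be standard normal in $\mathbb R^n$, and let $T>0$ be independent of $Z$ with $\mathbb Ee^{-uT}=\exp(1-(1+u)^a)$. The cumulant function of $\sqrt{2T}Z$ is $1-(1-\|\theta\|^2)^a$. Maximum likelihood in the resulting exponential family minimizes
$$F(\theta)=-\frac{(1-\|\theta\|^2)^a}{2a}-y^\top\theta,\qquad\|\theta\|<1,\tag{2.3}$$
where $2ay$ is the sample mean. The case $a=1/2$ is the normal inverse Gaussian family [1]. This is a curved model with $q=1-\|\theta\|^2$, exponent $\rho(a)$, and $\max\sigma=\|y\|^2/2$. Since $B/A^2=2(1-a)\eta^{-a}$, we have $\kappa=0$, $1$ or $\infty$ according as $a<1/2$, $a=1/2$ or $a>1/2$.

*Free energy of a qubit.* Replace the first term of (2.3) by $\sum_\pm p_\pm\log p_\pm$, where $p_\pm=(1\pm\|\theta\|)/2$. Then $A\sim\frac14\log(1/\eta)$ and $B\sim1/(4\eta)$, so $\kappa=\infty$.

## 3. Convergence Guarantees for Methods with Objective Evaluations

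We first identify three situations in which enforcing descent is enough.

### 3.1. Preliminaries

At a point $\theta$, each of our methods tries $T_0(\theta),T_1(\theta),\dots$ and moves to the first trial point that passes a test. We call this point $\theta^+$ and its index $\ell(\theta)$, so the iteration costs $\ell(\theta)+1$ evaluations. A trial point is *feasible* if it lies in $\Omega$; infeasible points always fail. Fix $\alpha,L_0>0$, $\delta\in(0,1)$, $c\in(0,1/2]$ and $\delta_1>1$.

- **Armijo's gradient method** uses $T_j=\theta-\alpha\delta^j\dot F$ and the test $F(T_j)\le F(\theta)+c\,\dot F^\top(T_j-\theta)$.
- **Newton's method** uses $T_j=\theta+\delta^jd$, where $d=-\ddot F^{-1}\dot F$, and the same test.
- **Cubic regularization** ([9], as stated in [14, §4.3]) uses $T_j=\theta+s$, where $s$ minimizes $U(s)=\dot F^\top s+\frac12s^\top\ddot Fs+\frac M6\|s\|^3$ with $M=L_0\delta_1^j$. Its test is $F(T_j)\le F(\theta)+U(s)$.

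Every $T_j$ is continuous on $\Omega$. A run *converges falsely* if its iterates converge to a point of $\partial\Omega$. The gradient norms then tend to infinity, and the optimality gap has a positive limit.

**Lemma 3.1.** *Apply any of the three methods to a steep objective. If the iterates have a cluster point in $\Omega$, then $\theta_k\to\theta^*$ and $\sup_k\ell(\theta_k)<\infty$.*

*Proof.* On a compact subset of $\Omega$, Taylor's theorem gives a uniform bound $\ell\le J$. The decrease in $F$ is then at least the amount that the test demands at index $J$. This amount is continuous in $\theta$ and vanishes only at $\theta^*$. Since $F(\theta_k)$ converges, a cluster point in $\Omega$ must be $\theta^*$. Hence $F(\theta_k)\to F(\theta^*)$ and $\theta_k\to\theta^*$, and the whole run lies in a compact subset of $\Omega$. ∎

### 3.2. Quadratically Lipschitz Smooth Objectives

The next hypothesis covers every exponent $\rho\le2$, and both the subquadratic and quadratic classes of [14]. Related gradient bounds appear in [6].

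**Proposition 3.2.** *Let $F$ be steep, and suppose $\limsup\|\ddot F\|/\|\dot F\|^2<\infty$ along every sequence on which $\|\dot F\|\to\infty$. Then all three methods converge to $\theta^*$ from every initial point.*

*Proof.* There are $C,G>0$ such that $\|\ddot F\|\le C\|\dot F\|^2$ whenever $\|\dot F\|\ge G$. Follow the gradient flow from a point $\theta$ with $\|\dot F(\theta)\|>G$. Both $F$ and $\|\dot F\|$ decrease, so the flow stays in a compact subset of $\Omega$. It reaches $\|\dot F\|=G$ because $F$ is bounded below. Until then,
$$\frac{d}{dt}\left(\log\|\dot F\|-CF\right)=-\frac{\dot F^\top\ddot F\dot F}{\|\dot F\|^2}+C\|\dot F\|^2\ge0.$$
Thus $\|\dot F(\theta)\|\le G\exp\big(C(F(\theta)-F(\theta^*))\big)$. By steepness, sublevel sets are compact subsets of $\Omega$, and Lemma 3.1 applies. ∎

### 3.3. Armijo's Gradient Method

**Proposition 3.3.** *On every steep objective, Armijo's gradient method converges to $\theta^*$ from every initial point.*

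*Proof.* Suppose not, so that $F_\infty:=\lim F(\theta_k)>F(\theta^*)$. Choose a closed ball of radius $r$ about $\theta^*$ on which $F\le F_\infty$. By convexity, $\dot F(\theta_k)^\top(\theta_k-\theta^*)\ge r\|\dot F(\theta_k)\|$. With $\Delta_k=\|\theta_{k+1}-\theta_k\|$, this gives
$$\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k-\theta^*\|^2-2r\Delta_k+\Delta_k^2.$$
Each step decreases $F$ by at least $c\Delta_k^2/\alpha$, so $\sum\Delta_k^2<\infty$. Hence $\sum\Delta_k<\infty$, and by Lemma 3.1 the iterates converge to some $z\in\partial\Omega$.

The open convex cone $K=\{t(\theta-z):t>0,\ \theta\in\Omega\}$ meets its dual cone $K^*$. Otherwise, separation would give $u\ne0$ that pairs nonnegatively with $K$ and nonpositively with $K^*$; then $u\in K^*$ and $\|u\|^2\le0$. So there is $\psi\in\Omega$ with $v:=\psi-z\in K^*$. As $\Omega$ is open, $v^\top(\theta-z)>0$ on $\Omega$.

Fix a small $r'>0$. For $\theta$ near $z$, the point $\theta+v+r'\dot F/\|\dot F\|$ lies in a fixed compact ball in $\Omega$ about $\psi$. Convexity gives $\dot F^\top v+r'\|\dot F\|\le C$, so $\dot F^\top v<0$ near $z$. The positive numbers $v^\top(\theta_k-z)$ therefore eventually increase. This contradicts $\theta_k\to z$. ∎

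### 3.4. Newton's Method for Tweedie Regression

With the canonical link, Newton's method coincides with Fisher scoring. We use the following theorem of Dikin and Stewart [11]: if $X$ has full column rank, then $\chi=\sup_D\|(X^\top DX)^{-1}X^\top D\|$ is finite, where $D$ ranges over positive diagonal matrices.

**Proposition 3.4.** *For every $a\in(0,1)$, Newton's method on (2.1) converges to $\theta^*$ from every initial point.*

*Proof.* Here $\ddot F=X^\top DX$ with $D_{ii}=(1-a)\eta_i^{a-2}$, and direct substitution gives $d=\theta/(1-a)-\ddot F^{-1}X^\top y$. Since $\|DX\ddot F^{-1}\|\le\chi$,
$$(1-a)(Xd)_i\ge\eta_i-\chi\|X^\top y\|\,\eta_i^{2-a}.$$
So there is $\bar\eta>0$ such that every $\eta_i<\bar\eta$ increases at the next step.

On the bounded initial sublevel set, $\ddot F\succeq\mu_0I$ for some $\mu_0>0$. Each step thus decreases $F$ by at least $c\mu_0\|\theta^+-\theta\|^2$, and the steps tend to zero. Eventually $\eta_i^+\ge\min(\eta_i,\bar\eta/2)$ for all $i$. The iterates stay away from the boundary, and Lemma 3.1 applies. ∎

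## 4. False Convergence Examples for Newton-Type Methods

Near a curved boundary, the Newton step has a tangential component, and moving along a tangent brings the boundary closer. We now determine when this loss exceeds the gain from the inward component.

### 4.1. Preliminaries

Unless stated otherwise, limits are taken along an arbitrary sequence $\theta\to z\in\partial\Omega$ in $\Omega$. A statement that holds eventually along every such sequence holds at all points of $\Omega$ near $z$.

In a curved model, $(1/A)'=B/A^2$. Integrating once, and again when $\kappa>0$, gives
$$\frac1{A\sqrt\eta}\to2\kappa,\qquad \frac{\varphi(0+)-\varphi(\eta)}{\sqrt\eta}\to\frac1\kappa\quad(\kappa>0).\tag{4.1}$$

**Lemma 4.1.** *In a curved model, let $\lambda=\lambda(\theta)\ge0$, $\mu=A+\lambda$ and $s=-(\ddot F+\lambda I)^{-1}\dot F$. Suppose $A\mu/B\to0$, which is automatic if $\lambda=0$. Then:*

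1. *$N^\top s=(1+o(1))A/B$ and $\mu\|s\|=O(1)$. If $\sigma(z)>0$, then $\mu\|s\|$ is also bounded away from zero.*
2. *If $\lambda=0$, then $\mu s\to v$, where $v^\top P(z)v=-\dot f(z)^\top v=\sigma(z)$.*
3. *If $\lambda/A\to\infty$, then $\mu s\to-p$, where $p$ is the orthogonal projection of $\dot f(z)$ onto $N(z)^\perp$.*

*Proof.* The eigenvalues of $W=(\ddot f+AP+\lambda I)/\mu$ stay in a compact subset of $(0,\infty)$. Put $\nu=A-BN^\top s$. By (2.2),
$$\mu s=W^{-1}(\nu N-\dot f).$$
Multiplying by $N^\top$ and using $N^\top s=(A-\nu)/B$ gives
$$\nu\left(N^\top W^{-1}N+\mu/B\right)=N^\top W^{-1}\dot f+A\mu/B.$$
Hence $\nu=N^\top W^{-1}\dot f/N^\top W^{-1}N+o(1)$, which is bounded. Also $\|\nu N-\dot f\|\ge\|p\|+o(1)$, and $p\neq0$ when $\sigma(z)>0$. This proves part 1. In part 2, $W\to P(z)$, so $\nu$ tends to the minimizer in the definition of $\sigma(z)$ and $N(z)^\top v=0$. In part 3, $W\to I$. ∎

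**Lemma 4.2.** *Suppose $q(\theta^+)\le\gamma q(\theta)$ and $\|\theta^+-\theta\|\le C\sqrt{q(\theta)}$ near $z$, where $\gamma<1$. Then every run started sufficiently near $z$ converges falsely.*

*Proof.* While the bounds apply, the distance traveled is at most $C\sqrt{q(\theta_0)}/(1-\sqrt\gamma)$. This tends to zero as $\theta_0\to z$. So the bounds apply forever, the iterates converge, and $q(\theta_k)\to0$. ∎

**Lemma 4.3.** *Let $F$ be steep on $\Omega=\{q>0\}$. Along a sequence of points $\theta\neq\theta^*$, let $h=t_*d$ with $t_*>0$ and $t_*\to0$. Suppose that, uniformly for $r\in[0,2]$,*
$$q(\theta+rh)=(1-r^2+o(1))\,q(\theta),\qquad F(\theta+rh)-F(\theta)=(r+o(1))\,\dot F^\top h,$$
*the second relation being required only at feasible points. Then eventually Newton's method accepts its first feasible trial point, $\|\theta^+-\theta\|\le2\|h\|$, and $q(\theta^+)\le(1-\delta^2/2)q(\theta)$.*

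*Proof.* The feasible $r\ge0$ form an interval $[0,\bar r)$ with $\bar r\to1$. The unit step has $r=1/t_*$ and is infeasible. So the first feasible trial point has $r\in[\delta\bar r,\bar r)$. It passes the test because $c<1$, and the first relation bounds $q(\theta^+)$. ∎

### 4.2. Newton's Method on Curved Models

**Theorem 4.4.** *Apply Newton's method to a curved model.*

1. *If $\Lambda<1$, it converges to $\theta^*$ from every initial point.*
2. *If $\Lambda>1$, there is $z\in\partial\Omega$ such that every run started sufficiently near $z$ converges falsely. If $\kappa=\infty$, every $z$ with $\sigma(z)>0$ has this property.*

*Proof.* First let $\kappa<\infty$. By (4.1), $B/A^3\to2\kappa^2$. Lemma 4.1 gives $d=(v+o(1))/A\to0$. By Taylor's theorem, uniformly for $t\in[0,1]$,
$$q(\theta+td)-q(\theta)=\frac{tA}{B}(1+o(1))-\frac{t^2(\sigma(z)+o(1))}{2A^2}=\frac{tA}{B}\left(1-t\kappa^2\sigma(z)+o(1)\right).\tag{4.2}$$
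If $\Lambda<1$, compactness of $\partial\Omega$ shows that $q(\theta^+)>q(\theta)$ whenever $q(\theta)$ is small enough. So $q(\theta_k)\not\to0$, and Lemma 3.1 proves part 1.

Next let $1<\Lambda<\infty$. The boundary is connected, and $\sigma$ vanishes at a maximizer of $f$ on it. So we may choose $z$ with $\omega:=\kappa^2\sigma(z)\in(1,3/2)$. By (4.1), $A/B=(2+o(1))q$ and $\|d\|=O(\sqrt q)$. Thus (4.2) gives
$$q(\theta+d)=(R+o(1))\,q(\theta),\qquad R:=3-2\omega\in(0,1).$$
By Lemma 4.1 and (4.1),
$$F(\theta)-F(\theta+d)=\left(2\omega+\sqrt R-1+o(1)\right)\frac{\sqrt q}\kappa,\qquad -\dot F^\top d=(2\omega+1+o(1))\frac{\sqrt q}\kappa.$$
The unit step passes the test, because $c\le1/2$ and
$$2\omega+\sqrt R-1-\tfrac12(2\omega+1)=\sqrt R-R/2>0.$$
Lemma 4.2 now applies.

Finally let $\kappa=\infty$ and $\sigma=\sigma(z)>0$. Put $t_*=A\sqrt{2q/\sigma}$, which tends to zero by (4.1). Then $h=t_*d=\sqrt{2q/\sigma}\,(v+o(1))$, and
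$$N^\top h=O(\sqrt q\,A^2/B)=o(q).$$
Taylor's theorem gives the first relation of Lemma 4.3. Since $Aq=o(\sqrt q)$, both $\dot F^\top h$ and $\dot f^\top h$ equal $-(1+o(1))\sqrt{2\sigma q}$. By (4.1), $\varphi$ varies by $o(\sqrt q)$ on $(0,2q]$. This gives the second relation. Lemmas 4.3 and 4.2 finish the proof. ∎

For (2.3) with $y\ne0$, the method is therefore globally convergent when $\rho<3$ and is not when $\rho>3$. At $\rho=3$ we have $\Lambda=\|y\|^2/2$, which gives the threshold $\sqrt2$.

For example, take $a=1/2$, $y=(0,1.6)$, and $\theta_0$ sufficiently near $(1,0)$. Every unit step is accepted and multiplies $q$ by about $0.44$. The iterates converge to a point near $(1,0)$, although $\theta^*\approx(0,0.85)$.

*Remark.* When $\kappa=\infty$, an exact line search has $r\to1$ in Lemma 4.3. A step that covers a fixed fraction of the way to the boundary has $r$ tending to that fraction. Both rules fail in the same way.

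### 4.3. Typical Initial Points

The failure is not confined to a thin layer near the boundary.

**Theorem 4.5.** *Consider (2.3) with $n\ge2$ and $a\in[1/2,1)$. For every $w_0\in(0,1)$ there is $Y_0$ with the following property. If $\|y\|\ge Y_0$, Newton's method converges falsely from every $\theta_0\in\Omega$ at distance at least $w_0$ from the line $\mathbb Ry$. In particular, for $\theta_0$ uniform on $\Omega$, the probability of false convergence tends to one as $\|y\|\to\infty$.*

*Proof.* Write $y=Ye$ with $\|e\|=1$. The minimizer lies on $\mathbb Re$, and we will keep the iterates away from this line. Put
$$x=e^\top\theta,\quad w=\|\theta-xe\|,\quad \xi=q/w^2,\quad b=2(1-a),\quad D=q+b\|\theta\|^2\in[b,1].$$
Let $\gamma=\delta b/8$ and $w_1=(w_0/2)\exp(-64/(\gamma w_0^2))$. Throughout, $Y$ is large in terms of $a,\delta,c,w_0$ only.

*The direction.* We have $\dot F=q^{a-1}\theta-Ye$ and $\ddot F=q^{a-1}(I+b\theta\theta^\top/q)$. Substitution shows that $d=Yq^{1-a}u$, where
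$$u=e-\lambda\theta,\qquad \lambda=\frac{bx}{D}+\epsilon,\qquad 0<\epsilon=\frac{q^a}{YD}\le\frac{\sqrt q}{bY}.$$
Moreover, $\theta^\top u=xq/D-\epsilon\|\theta\|^2$ and $e^\top u=(q+bw^2)/D-\epsilon x$. Consider a point with $w\ge w_1$. For large $Y$ we have $\epsilon\le w_1^2/2$, and so
$$|\lambda|\le2,\qquad e^\top u\ge w^2-\epsilon\ge w_1^2/2,\qquad w\le\|u\|\le(q+4w)/b.\tag{4.3}$$
Here the lower bound on $\|u\|$ holds because $e$ is at distance $w/\|\theta\|$ from $\mathbb R\theta$. The upper bound follows from $\|u\|\le e^\top u+|\lambda|w$.

*The accepted step.* For $s\ge0$,
$$q(\theta+su)=q-2sxq/D+2s\epsilon\|\theta\|^2-s^2\|u\|^2.\tag{4.4}$$
If $s\le(b/8)\min(1,\sqrt\xi)$, then $2s|x|/D\le1/4$ and $s\|u\|\le5\sqrt q/8$, so the point is feasible. Conversely, feasibility implies $s^2w_1^2\le q+4s\sqrt q/b$. This gives $s\le C\sqrt q$ with $C$ independent of $Y$.

The unit step has $s=Yq^{1-a}\ge Y\sqrt q$ and is therefore infeasible. So the first feasible trial point has
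$$s\ge\gamma\min(1,\sqrt\xi)\ge\gamma\sqrt q.\tag{4.5}$$
At that point,
$$F(\theta+su)-F(\theta)\le\sqrt q-sYe^\top u\le s\left(1/\gamma-Ye^\top u\right),$$
while $\dot F^\top u\ge-2/b-Ye^\top u$. By (4.3), the point is accepted for large $Y$. It satisfies
$$x^+\ge x+sw_1^2/2,\qquad w^+=|1-s\lambda|\,w.\tag{4.6}$$

Suppose also that $x\ge0$, so that $x/D\ge\lambda-\epsilon$. By (4.5), $\epsilon\le sw^2/4$ for large $Y$. Then (4.4) gives
$$0<q^+\le(1-2s\lambda)q+2s\epsilon-s^2w^2\le(1-2s\lambda)q-s^2w^2/2.$$
Hence $0<s\lambda<1/2$. Using $1-2s\lambda\le(1-s\lambda)^2$ and $1-s\lambda\ge e^{-2s\lambda}$, we obtain
$$\xi^+\le\xi-s^2/2,\qquad w^+\ge e^{-4s}w.\tag{4.7}$$

*The induction.* Suppose $w\ge w_1$ at $\theta_0,\dots,\theta_k$. By (4.6), $x$ increases and $\sum_{i\le k}s_i\le4/w_1^2$. The steps taken from points with $x<0$ come first, and they have $\lambda\le1/(bY)$. For large $Y$, they reduce $w$ by a total factor of at most two.

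By (4.7), the remaining steps therefore have $\xi\le4/w_0^2$. For them, (4.5) gives $s\ge\gamma w_0\sqrt\xi/2$, and so
$$\sqrt\xi-\sqrt{\xi^+}\ge\frac{s^2}{4\sqrt\xi}\ge\frac{\gamma w_0s}8.$$
Their values of $s$ sum to at most $16/(\gamma w_0^2)$. By (4.7) and the choice of $w_1$, we have $w\ge w_1$ at $\theta_{k+1}$.

Thus $w\ge w_1$ forever and $\sum_ks_k<\infty$. The iterates converge to a point other than $\theta^*$, which lies on $\partial\Omega$ by Lemma 3.1. ∎

### 4.4. Every Superquadratic Exponent

If the curvature of the boundary vanishes at isolated points, failure can occur below $\rho=3$. The next result shows that the exponent two in Proposition 3.2 is best possible. Given $\rho>2$, choose $a\in(0,1/2]$ with $\rho(a)\le\rho$, and an even integer $m>1/a$.

**Theorem 4.6.** *For $\theta=(x,w)\in\mathbb R^2$, let*
$$q=1-x^m-w^2,\qquad F=x+x^2/2-q^a/a\quad\text{on }\Omega=\{q>0\}.$$
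*Then $F$ is steep, strongly convex, and has exponent $\rho$. Newton's method converges falsely from a nonempty open set.*

*Proof.* Formula (2.2) holds with $A=q^{a-1}\ge1$, $B=(1-a)q^{a-2}$ and $N=(-mx^{m-1},-2w)$. So $\ddot F\succeq I$. Near the boundary, $\|\dot F\|\asymp q^{a-1}$ and $\|\ddot F\|\asymp q^{a-2}$. This proves the first assertion.

Since $ma>1$, we can choose $\beta>m$ with $\beta(1-2a)<m-2$. Let
$$\mathcal R=\{\theta\in\Omega:x>0,\ w>0,\ q<x^\beta\}.$$
Limits below are taken as $x\to0$ in $\mathcal R$, so that $w\to1$. We claim that eventually $\theta^+\in\mathcal R$.

Put $K=m(m-1)x^{m-2}$, $D=1+AK$ and $\nu=A-BN^\top d$. The Newton equations are $Dd_1=\nu N_1-(1+x)$ and $2Ad_2=\nu N_2$. They imply
$$\nu\left(AN_1^2/D+N_2^2/2+A/B\right)=AN_1(1+x)/D+A^2/B.$$
Here $A|N_1|/D\le x/(m-1)$ and $A^2/B=O(x^{a\beta})=o(x)$. So $\nu=O(x)$, and
$$Dd_1\to-1,\qquad d_2=O(x/A),\qquad N^\top d=(1+o(1))\frac q{1-a}.\tag{4.8}$$

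For the accepted step size $t\le1$,
$$0<q^+=q+tN^\top d-x^mH(x^+/x)-(w^+-w)^2,\qquad H(r)=r^m-1-m(r-1).$$
The convex function $H$ is nonnegative and vanishes only at $1$. Also $q+tN^\top d\le4q=o(x^m)$. It follows that $q^+\le4q$, $x^+/x\to1$ and $w^+\to1$. This proves the claim when $q\le x^\beta/5$.

When $q>x^\beta/5$, put $L=\sqrt{2q/K}$. By the choice of $\beta$,
$$L/x\asymp x^{(\beta-m)/2}\to0,\qquad q^a/L\asymp x^{(m-2-\beta(1-2a))/2}\to0.$$
So $t_*:=LD=L+2q^a/L\to0$. By (4.8) and $a\le1/2$, the vector $h=t_*d$ satisfies
$$h_1=-(1+o(1))L,\qquad h_2=o(\sqrt q),\qquad N^\top h=o(q).$$
Taylor's theorem gives $q(\theta+rh)=(1-r^2+o(1))q$. Since $q^a=o(L)$, we have $\dot F^\top h=-(1+o(1))L$, and $F(\theta+rh)-F(\theta)=-(r+o(1))L$ at feasible points. Lemma 4.3 yields $q^+\le(1-\delta^2/2)x^\beta<(x^+)^\beta$. This proves the claim.

Choose $\varepsilon>0$ such that every $\theta\in\mathcal R$ with $x<2\varepsilon$ has $\theta^+\in\mathcal R$, $x^+<2x$ and $F(\theta)\ge x/2$. Because $F$ decreases, the nonempty open set $\{\theta\in\mathcal R:x<\varepsilon,\ F<\varepsilon/2\}$ is invariant. On it, $F>0>F(0,0)$. Lemma 3.1 therefore forces $q(\theta_k)\to0$. Since $F(\theta_k)$ converges, so do $x_k$ and $w_k$. ∎

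### 4.5. Newton's Method with Cubic Regularization

**Proposition 4.7.** *Consider a curved model in which $\varphi$ is a positive multiple of $-\eta^a$, with $a\in(1/2,1)$. Let $\sigma(z)>0$. As $\theta\to z$, cubic regularization eventually accepts its first feasible trial point, $\|\theta^+-\theta\|=O(\sqrt q)$, and $\ell(\theta)\to\infty$. If $\delta_1<2-a$, every run started sufficiently near $z$ converges falsely.*

*Proof.* Write $\rho=\rho(a)$, so that $A/B=(\rho-1)q$, and note that $A\sqrt q\to0$. With $p$ as in Lemma 4.1, put $\Gamma=p^\top P(z)p/\|p\|$.

The trial step is $s=-(\ddot F+\lambda I)^{-1}\dot F$, where $M=2\lambda/\|s\|$ is an increasing function of $\lambda$. If $\lambda\sqrt q\to r\in(0,\infty)$, Lemma 4.1 gives $s=-(p+o(1))\sqrt q/r$ and $Mq\to2r^2/\|p\|$. By monotonicity, $Mq\to\tau\in[0,\infty)$ therefore implies $\lambda\sqrt q\to\sqrt{\tau\|p\|/2}$. For $\tau>0$, Taylor's theorem gives
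$$\|s\|\asymp\sqrt q,\qquad q(\theta+s)=(\rho-\Gamma/\tau+o(1))\,q.\tag{4.9}$$
For $\tau=0$, part 1 of Lemma 4.1 gives $N^\top s=O(q)$, $s\to0$ and $\|s\|^2/q\to\infty$. Such a trial point is infeasible.

The values $Mq$ start at $L_0q\to0$ and increase by the factor $\delta_1$. So the first feasible one satisfies
$$\Gamma/\rho-o(1)\le Mq\le\delta_1\Gamma/\rho+o(1),$$
and its index tends to infinity. At that trial point,
$$F(\theta+s)-F(\theta)-\dot F^\top s=O(q^a)=o(\sqrt q),\qquad U(s)-\dot F^\top s\ge\frac M6\|s\|^3\asymp\sqrt q.$$
Hence it is accepted. By (4.9), $q^+\le(\rho(1-1/\delta_1)+o(1))q$. The constant is below one when $\delta_1<\rho/(\rho-1)=2-a$, and then Lemma 4.2 applies. ∎

*Remark.* These accepted steps achieve at least the decrease predicted by the model. Consider adaptive cubic regularization [4] with the choices made in [14, §4.4]: the true Hessian, exact model minimization, a fixed inflation factor, and a reset of the penalty after a very successful step. Near $z$ it produces the same iterates, with the inflation factor in place of $\delta_1$. Proposition 4.7 and Theorem 5.1 therefore apply to it as well.

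## 5. Evaluation Explosion on a Single Objective

The next result holds for all the parameter values allowed in §3.1. It applies to (2.3) whenever $a>1/2$ and $y\ne0$.

**Theorem 5.1.** *Consider Newton's method on a curved model with $\kappa=\infty$, or cubic regularization on a model as in Proposition 4.7. Let $\sigma(z)>0$, and let $(n_k)_{k\ge0}$ be any sequence of integers. Every neighborhood of $z$ contains an initial point whose run converges falsely and satisfies $\ell(\theta_k)\ge n_k$ for every $k$.*

*Proof.* There are a constant $C$ and an arbitrarily small closed ball $V$ about $z$ such that, on $V\cap\Omega$:

- (a) the first feasible trial point is accepted;
- (b) $\|\theta^+-\theta\|\le C\sqrt{q(\theta)}$;
- (c) $\ell(\theta)\to\infty$ as $q(\theta)\to0$.

Parts (a) and (b) were shown in the proofs of Theorem 4.4 and Proposition 4.7. For (c), take $V$ so small that $\sigma>0$ on $V\cap\partial\Omega$. Along any sequence tending to a point of this compact set, the same proofs show that the accepted step size tends to zero, or that the accepted $M$ tends to infinity.

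Choose $\varepsilon_k>0$ such that $q\le\varepsilon_k$ implies $\ell\ge n_k$ on $V\cap\Omega$, and such that $C\sum_k\sqrt{\varepsilon_k}$ is less than half the radius of $V$. Let $\theta_0(t)$, $t\in(0,1]$, trace a segment in $\Omega$ that tends to $z$ as $t\downarrow0$. Take it so short that $q\le\varepsilon_0$ on it and its length is less than half the radius of $V$. Let $\theta_k(t)$ be the $k$th iterate from $\theta_0(t)$.

We construct intervals $I_k=(u_k,v_k]$, with $I_0=(0,1]$ and $\overline{I_{k+1}}\subset I_k$. On $I_k$, the map $\theta_k$ will be continuous, take values in $V$, satisfy $q(\theta_k)\le\varepsilon_k$, and have $q(\theta_k(t))\to0$ as $t\downarrow u_k$.

Given $I_k$, let $j$ be the smallest value of $\ell(\theta_k(t))$ on it. By (a) and the minimality of $j$,
$$E:=\{t\in I_k:\ell(\theta_k(t))=j\}=\{t\in I_k:q(T_j(\theta_k(t)))>0\}.$$
So $E$ is nonempty and relatively open. By (c), it contains no points near $u_k$. Pick $t_1\in E$, and let $u_{k+1}$ be the largest point of $I_k\setminus E$ below $t_1$.

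On $(u_{k+1},t_1]$ we have $\theta_{k+1}=T_j\circ\theta_k$. This map is continuous, and $q(\theta_{k+1}(t))\to0$ as $t\downarrow u_{k+1}$. Choose $v_{k+1}\in(u_{k+1},t_1]$ so that $q(\theta_{k+1})\le\varepsilon_{k+1}$ on $I_{k+1}$. By (b) and the choice of the $\varepsilon_k$, these iterates remain in $V$. This completes the construction.

By compactness, some $t$ lies in every $I_k$. Its run has $\ell(\theta_k)\ge n_k$ for all $k$, summable steps, and $q(\theta_k)\to0$. ∎

The rejected evaluations in Theorem 5.1 are all at infeasible points. Newton's method could avoid them by computing the distance to the boundary along $d$. As noted in §4.2, stepping a fixed fraction of that distance still leads to false convergence.

## 6. Conclusion

The line that Varner and Patel drew between quadratic and superquadratic smoothness is the exact exponent at which Newton's method with line search loses its guarantee on steep objectives. Above that exponent, the outcome depends on the boundary. Tweedie regression, whose boundary is polyhedral, is always safe. Positively curved models with a power singularity change behavior at $\rho=3$, and boundaries with isolated flat points permit failure at every $\rho>2$.

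A classical safeguard repairs Newton's method: also require $\|\dot F(\theta^+)\|\le\|\dot F(\theta)\|$. The iterates then remain in a compact subset of $\Omega$. There $\dot F(\theta+td)=(1-t)\dot F+O(t^2\|\dot F\|^2)$, so the proof of Lemma 3.1 gives convergence.

We have not settled the borderline case $\Lambda=1$. For cubic regularization with $\delta_1\ge2-a$, Theorem 5.1 gives falsely convergent runs, but we do not know whether their initial points have positive measure.
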